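# Boundary Value Control Problems Via Euler Polygons

Claude

*Autonomous unpublished manuscript*

**Summary.** – *We give a short proof of Nistri's theorem that a Carathéodory control system with a nonlinear boundary condition is solvable under a priori bounds and a nonzero degree condition. The proof applies the Brouwer degree to Euler polygons and then passes to the limit. It needs no degree or fixed point theorem in a function space. As in the original proof, the two components of the control are bounded separately; we show that the same bound for their sum can fail. We also give a short proof of the accompanying existence theorem for optimal controls, which assumes bounded controls, a nonempty bounded solution set, a boundary operator of integral form and convex extended velocity sets.*

## 1. – Introduction.

Let $1\le r\le+\infty$ and $1/r+1/r'=1$. We are concerned with the control system

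$$\dot x(t)=f(t,x(t),u(t))\qquad\text{for almost all (a.a.) }t\in[0,1],\tag{1}$$

with state $x\in AC([0,1],\mathbf R^n)$ and control $u\in L^r([0,1],\mathbf R^m)$. The standing assumptions are the following.

$(f_1)$ The function $f(t,\xi,\omega)$ is measurable in $t$ and, for a.a. $t$, continuous in $(\xi,\omega)\in\mathbf R^n\times\mathbf R^m$.

$(f_2)$ One has $|f(t,\xi,\omega)|\le\alpha(t)+\beta(t)|\xi|+\gamma(t)|\omega|$, with nonnegative $\alpha,\beta\in L^1$ and $\gamma\in L^{r'}$.

Given $k>n$ and a continuous map $l\colon AC\times L^r\to\mathbf R^k$, we look for solutions of

$$\begin{cases}\dot x(t)=f(t,x(t),u(t))&\text{for a.a. }t\in[0,1],\\ l(x,u)=0.\end{cases}\tag{2}$$

Continuing the work in [3] and [11], Nistri [12, Theorem 1] proved that, under a priori bounds and a degree condition on $l$, problem (2) can be solved by adjusting $d=k-n$ coordinates of the control while the others are prescribed. This is the main theorem of [12], on which its later results are based.

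The proof in [12] writes (2) as an operator equation between Banach spaces. It changes variables to obtain a compact perturbation of the identity, computes the Leray-Schauder degree by the reduction formula, and performs two homotopies. The other routes known to us, through coincidence degree [9] or the approach of Furi and Pera [4], also rest on the topology of compact maps in infinite dimensions.

Here we use only the Brouwer degree in $\mathbf R^k$, the Ascoli theorem and dominated convergence. All three already underlie the Leray-Schauder proof. What is removed is the operator formulation, the degree in Banach spaces and its reduction formula. In their place stands one explicit recursion, formula (5) below.

The ingredients are classical. Euler polygons give the usual proof of Peano's theorem, and the degree of a shooting map is the subject of Krasnosel'skii's book [7]. The closest precedents we know are the papers of Gaines [5] and of Henderson and Thompson [6], where discretized second order boundary value problems are solved and a limit is then taken. Our argument is short because it requires no a priori estimate for the discretized problems. We compute the degree on the set of parameters whose polygon already obeys the desired bound.

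The second existence theorem of [12] concerns the cost

$$C(x,u)=\int_0^1f_0(t,x(t),u(t))\,dt+g_0(x(1))+h_0(x(0)),$$

where $f_0$ is real valued and satisfies $(f_1)$-$(f_2)$, and $g_0,h_0$ are continuous. For a given $M>0$, let $S$ be the set of solutions of (2) whose control has $L^r$ norm at most $M$.

*Optimization Problem* (OP). Find a point of $S$ at which $C$ attains its infimum over $S$.

Section 2 contains the proof of the main theorem. In Section 3 we solve (OP) under the assumptions of [12, Theorem 4]. Section 4 gives two examples which settle how the bound on the control in [12, Theorem 1] has to be read. We do not discuss the quasisolutions of [12], which come directly from Ekeland's principle.

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, $|\cdot|_C$ for the maximum norm and $|\cdot|_r$ for the $L^r$ norm. The space $AC$ has the norm $|x(0)|+|\dot x|_1$, and $\mathbf R^n$ is identified with its subspace of constant functions.

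## 2. – Solvability of the boundary value control problem (2).

We use the homotopy invariance and the solution property of the Brouwer degree in the following standard form (see [8, Chapter 2]). For $O\subset[0,2]\times\mathbf R^k$, put $O_s=\{y:(s,y)\in O\}$.

(B) *Let $O$ be bounded and relatively open in $[0,2]\times\mathbf R^k$. Let $H\colon\overline O\to\mathbf R^k$ be continuous, with no zero on the relative boundary of $O$. If $\deg(H(0,\cdot),O_0,0)\ne0$, then $H(2,\cdot)$ has a zero in $O_2$.*

This follows at once from the version for a fixed domain. The zero set $Z$ is compact in $O$. Given $s_0$, take an open $W$ with $Z_{s_0}\subset W$ and $\overline W\subset O_{s_0}$. Both inclusions persist for $s$ near $s_0$. By excision and homotopy on $W$, the degree of $H(s,\cdot)$ on $O_s$ is locally constant in $s$, and hence constant.

Let $V$ be any subspace of $L^r([0,1],\mathbf R^m)$ of dimension $d=k-n$, and let $z\in L^r([0,1],\mathbf R^m)$. A basis $\varphi_1,\dots,\varphi_d$ of $V$ identifies $\mathbf R^n\times V$ with $\mathbf R^k$. For $\lambda,\mu\in[0,1]$ consider the following problem in the unknown $(x,v)\in AC\times V$:

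$$(P_{\lambda,\mu})\qquad\begin{cases}\dot x(t)=\lambda f(t,x(t),v(t)+\mu z(t))&\text{for a.a. }t\in[0,1],\\ l(x,v+\mu z)=0.\end{cases}$$

**THEOREM 1.** – *Let $f$ satisfy $(f_1)$-$(f_2)$ and let $l$ be continuous. Suppose that, for some $L,M>0$,*

(i) *every solution of $(P_{\lambda,0})$, $0\le\lambda\le1$, satisfies*

$$|x|_C\le L,\qquad |v|_r\le M;\tag{3}$$

(ii) *the restriction $l^0$ of $l$ to $\mathbf R^n\times V$ has $\deg(l^0,\Omega,0)\ne0$ for one, and hence every, bounded open set $\Omega$ containing its zeros;*

(iii) *every solution of $(P_{1,\mu})$, $0\le\mu\le1$, satisfies* (3).

*Then* (2) *has a solution $(x,v+z)$, with $v\in V$, for which* (3) *holds.*

PROOF. – For $\theta=(s,a,v)\in[0,2]\times\mathbf R^n\times V$ put

$$\lambda=\min(s,1),\qquad\mu=s-\lambda,\qquad u_\theta=v+\mu z.$$

As $s$ goes from $0$ to $2$, we run through the problems in (i) and then those in (iii).

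Fix representatives of $z,\varphi_1,\dots,\varphi_d$. Then $u_\theta$ is continuous in $\theta$, both in $L^r$ and at each $t$. For bounded $v$, the function $|u_\theta|$ is at most a fixed multiple of $|z|+\sum|\varphi_i|$. So $(f_2)$ and Hölder's inequality give, for each $N$, a function $g_N\in L^1$ such that

$$|f(t,\xi,u_\theta(t))|\le g_N(t)\qquad\text{for a.a. }t,\text{ whenever }|\xi|+|v|_r\le N.\tag{4}$$

*Step 1: the polygons.* For an integer $j\ge1$, define $x=x_{j,\theta}$ by

$$x(t)=a+\lambda\int_0^tf\bigl(\tau,\,x(\lfloor j\tau\rfloor/j),\,u_\theta(\tau)\bigr)\,d\tau.\tag{5}$$

This is an explicit recursion: the value $x(i/j)$ determines $x$ on $[i/j,(i+1)/j]$. If $x(i/j)$ is continuous in $\theta$, then by (4) and dominated convergence so is $\dot x\in L^1(i/j,(i+1)/j)$, and therefore so is $x((i+1)/j)$. By induction, $\theta\mapsto x_{j,\theta}$ is continuous into $AC$. Hence the functions

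$$H_j(\theta)=l(x_{j,\theta},u_\theta),\qquad\rho_j(\theta)=|x_{j,\theta}|_C+|v|_r$$

are continuous.

*Step 2: the degree.* Let $R=L+M+1$. The set $O=\{\theta:\rho_j(\theta)<R\}$ is relatively open, and $\rho_j=R$ on its relative boundary. It is bounded because $\rho_j(\theta)\ge|a|+|v|_r$.

For $s=0$ the polygon is the constant $a$. Thus $H_j(0,\cdot)=l^0$ and $O_0=\{|a|+|v|_r<R\}$. This set contains all the zeros of $l^0$, by (i) with $\lambda=0$. By (ii) and (B), $H_j$ vanishes either on the relative boundary of $O$ or at a point of $O$ with $s=2$. In both cases we obtain $\theta_j=(s_j,a_j,v_j)$ such that

$$H_j(\theta_j)=0,\qquad\rho_j(\theta_j)\le R,\qquad(2-s_j)\bigl(R-\rho_j(\theta_j)\bigr)=0.\tag{6}$$

*Step 3: the limit.* Put $x_j=x_{j,\theta_j}$. By (4) and (6), the $\theta_j$ are bounded, $|x_j|_C\le R$ and $|\dot x_j|\le g_R$. By the Ascoli theorem, along a subsequence $\theta_j\to\theta=(s,a,v)$ and $x_j\to x$ uniformly. In particular $x_j(\lfloor jt\rfloor/j)\to x(t)$ for every $t$.

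Let $\lambda,\mu$ correspond to $s$. By $(f_1)$ and dominated convergence,

$$\dot x_j\to\lambda f(\cdot,x,u_\theta)\qquad\text{in }L^1.$$

Hence $x_j\to x$ in $AC$ and $\dot x=\lambda f(\cdot,x,u_\theta)$. Passing to the limit in (6) gives

$$l(x,u_\theta)=0,\qquad(2-s)\bigl(R-|x|_C-|v|_r\bigr)=0.$$

So $(x,v)$ solves one of the problems in (i) or (iii), and therefore satisfies (3). The second factor above is then positive. It follows that $s=2$, that is, $\lambda=\mu=1$. ∎

We now pass to the setting of [12]. Let $\varphi_1,\varphi_2,\dots$ be a Schauder basis of $C([0,1],\mathbf R^m)$ and let $U_p=\operatorname{span}\{\varphi_1,\dots,\varphi_p\}$. For $p\ge d$, write $u\in U_p$ as $u=u_d+u_\alpha$, with $u_d\in U_d$ and $u_\alpha\in U_\alpha=\operatorname{span}\{\varphi_{d+1},\dots,\varphi_p\}$.

**COROLLARY 1.** – *For each $p\ge d$ let $T_p\subset U_\alpha$ be a convex set containing $0$. Assume* (i) *and* (ii) *with $V=U_d$, and*

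(iii)′ *for $p>d$, every solution $(x,u)\in AC\times U_p$ of* (2) *with $u_\alpha\in T_p$ satisfies $|x|_C\le L$ and $|u_d|_r\le M$.*

*Then for every $p\ge d$ and every $z\in T_p$, problem* (2) *has a solution $(x,u)\in AC\times U_p$ with $u_\alpha=z$, $|x|_C\le L$ and $|u_d|_r\le M$.*

PROOF. – If $p>d$, then $\mu z\in T_p$ for $0\le\mu\le1$, so (iii)′ implies (iii). If $p=d$, then $z=0$ and (iii) is part of (i). In both cases Theorem 1 applies. ∎

Bounds that are assumed strictly are of course satisfied strictly by the solution.

REMARK 1. – In [12, Theorem 1], $T_p$ is the projection on $U_\alpha$ of a ball $U_p^M$ of $U_d\times U_\alpha$, and the conclusion is written $u\in U_p^M$. The proof given there bounds $u_d$ and $u_\alpha$ separately, which corresponds to

$$U_p^M=\{u\in U_p:\ |u_d|_r\le M,\ |u_\alpha|_r\le M\}.$$

With this reading, Corollary 1 is the whole of that theorem.

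The notation of [12] can also be read as making $U_p^M$ a ball for the norm $|u_d+u_\alpha|_r$. Corollary 1 then still gives every assertion except the membership $u\in U_p^M$. Nothing is lost by this exception. For $r=+\infty$ that membership is false in general (Example 1), and for $r<+\infty$ the hypotheses, so read, are never satisfied (Example 2).

REMARK 2. – The proof does not use the assumption of [12] that $l$ is bounded on bounded sets, and it uses $(f_2)$ only through (4). It is also unchanged if, for a given $w\in\mathbf R^k$, we replace $l$ by $l-\mu w$ in $(P_{\lambda,\mu})$ and in $H_j$. It then produces a solution of (1) with $l(x,u)=w$. For $z=0$ this gives [12, Proposition 1].

## 3. – Solvability of the optimization problem (OP).

In this section $r=+\infty$, and $B_M$ is the closed ball of radius $M$ about the origin of $\mathbf R^m$. The boundary operator has the form

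$$l(x,u)=\int_0^1\kappa(t,x(t),u(t))\,dt+l_1(x(1))+l_2(x(0)),\tag{7}$$

where $\kappa$ satisfies $(f_1)$-$(f_2)$ and $l_1,l_2$ are continuous. Put $F=(f,\kappa,f_0)$.

The theorem below is of the type due to Filippov [2] and Roxin [13]; see [1, Appendix C] for a recent account. The usual proof first shows, by support functions or Mazur's lemma, that a weak limit of velocities is an admissible velocity. It then invokes an implicit function lemma to obtain a control.

We choose the control first, as a best approximation to the weak limit. One inequality then shows that the error is zero. It is the inequality familiar from the proof that closed convex sets of a Hilbert space are weakly closed. The choice is made measurable by a device of McShane and Warfield [10], which we include.

**LEMMA 1.** – *Let $\psi\colon[0,1]\times B_M\to\mathbf R$ be measurable in $t$ and, for a.a. $t$, continuous in its second variable. Then there is a measurable $u\colon[0,1]\to B_M$ such that $u(t)$ minimizes $\psi(t,\cdot)$ for a.a. $t$.*

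PROOF. – Discard the exceptional null set. Let $c\colon[0,1]\to B_M$ be continuous and onto (a Peano curve), and let $\sigma(t)$ be the least minimizer of $\psi(t,c(\cdot))$. For $\tau\in[0,1]$, the function

$$m_\tau(t)=\min_{0\le\eta\le\tau}\psi(t,c(\eta))$$

is measurable, since it equals the infimum over rational $\eta\in[0,\tau]$. As $\{\sigma\le\tau\}=\{m_\tau=m_1\}$, the function $\sigma$ is measurable. Take $u=c\circ\sigma$. ∎

**THEOREM 2.** – *Let $r=+\infty$ and let $l$ be given by* (7). *Suppose that*

(a) *$S$ is nonempty and its states are uniformly bounded;*

(b) *$F(t,\xi,B_M)$ is convex for every $\xi\in\mathbf R^n$ and a.a. $t$.*

*Then* (OP) *has a solution.*

PROOF. – The null set in (b) may be taken independent of $\xi$: consider rational $\xi$, and note that Hausdorff limits of compact convex sets are convex.

Let $L$ bound the states in $S$. Choose $g\in L^1$, $g\ge1$, such that $|F(t,\xi,\omega)|\le g(t)$ for $|\xi|\le L$ and $\omega\in B_M$. Let $\mathcal H$ be the Hilbert space of $\mathbf R^{n+k+1}$-valued functions with norm

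$$\|G\|^2=\int_0^1\frac{|G(t)|^2}{g(t)}\,dt.$$

By the Schwarz inequality, $\mathcal H$ embeds continuously in $L^1$.

Take a minimizing sequence $(x_q,u_q)$ in $S$ and put $F_q=F(\cdot,x_q,u_q)$. Since $\|F_q\|^2\le|g|_1$, we may assume that $F_q\to G$ weakly in $\mathcal H$ and that $x_q(0)\to a$. Let $G^1$ consist of the first $n$ components of $G$. Then, for every $t$,

$$x_q(t)\to x(t):=a+\int_0^tG^1(\tau)\,d\tau.$$

Put $E_q=F(\cdot,x,u_q)$. For a.a. $t$ the map $F(t,\cdot,\cdot)$ is uniformly continuous on compact sets, so $E_q-F_q\to0$ almost everywhere. Also $|E_q-F_q|^2/g\le4g$. Thus $\|E_q-F_q\|\to0$, and $E_q\to G$ weakly in $\mathcal H$.

By Lemma 1 there is a measurable $u$, with values in $B_M$, such that $E(t)=F(t,x(t),u(t))$ is the point of $F(t,x(t),B_M)$ nearest to $G(t)$. This set is convex and contains $E_q(t)$, so

$$\langle G(t)-E(t),\,E_q(t)-E(t)\rangle\le0\qquad\text{for a.a. }t.$$

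Divide by $g(t)$, integrate, and let $q\to\infty$. We obtain $\|G-E\|^2\le0$.

Hence $G=F(\cdot,x,u)$, and $(x,u)$ solves (1). The integrals $\int_0^1F_q$ converge to $\int_0^1F(\cdot,x,u)$, and the endpoints of $x_q$ converge to those of $x$. Therefore

$$l(x,u)=\lim l(x_q,u_q)=0,\qquad C(x,u)=\lim C(x_q,u_q)=\inf_SC.\qquad∎$$

REMARK 3. – The last line shows that the constraint $l(x,u)=0$ may be replaced by $l(x,u)\in D$, for any closed $D\subset\mathbf R^k$.

## 4. – Examples.

These examples justify Remark 1 and are not used in the proofs above. In both, $U_p^M$ is read as $\{u\in U_p:|u|_r\le M'\}$ for some $M'>0$, for instance $M'=M$, and $T_p$ is its projection on $U_\alpha$.

The basis is that of [12]. It consists of the Faber-Schauder functions ($1$, $t$ and the dyadic hat functions), each multiplied in turn by the coordinate vectors $e_1,\dots,e_m$.

EXAMPLE 1. – Let $r=+\infty$, $n=m=1$, $k=2$, $f=0$ and

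$$l(x,u)=\Bigl(x(0),\ \limsup_{h\to0^+}\frac1h\int_0^hu(t)\,dt\Bigr).$$

This map is Lipschitz, and it equals $(x(0),u(0))$ when $u$ is continuous. Here $d=1$, $u_d$ is the constant $u(0)$, and $l^0$ is the identity. Every solution with $u\in U_p$ has $x=0$ and $u_d=0$. So (i), (ii) and (iii)′ hold for all $L,M>0$.

The function $M'(2t-1)$ belongs to $U_2^M$, so $z(t)=2M't$ belongs to $T_2$. The only solution in $AC\times U_2$ with $u_\alpha=z$ is $(0,z)$. Its control has norm $2M'$ and does not belong to $U_2^M$. ∎

EXAMPLE 2. – Let $r<+\infty$. We show that, with the present choice of $T_p$, conditions (i), (ii) and (iii)′ cannot hold together. Suppose that they do.

For $c>0$ put $y_q(t)=c\max(1-2^qt,0)\,e_1$. Each $y_q$ belongs to some $U_p$, and $y_q\to0$ in $L^r$ and almost everywhere. The first $d$ coordinates of a continuous function depend only on its values at finitely many points. So for large $q$ the $U_d$-component of $y_q$ is a fixed function $y$, which is nonzero and proportional to $c$. Choose $c$ so that $|y|_r>2M$.

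For large $q$ we have $|y_q|_r\le M'$, and hence $y_q-y\in T_p$ for some $p$. Corollary 1 gives solutions $(x_q,\,v_q+y_q-y)$ of (2) with $v_q\in U_d$, $|v_q|_r\le M$ and $|x_q|_C\le L$. Along a subsequence $v_q\to v$ in $U_d$. The controls are then uniformly bounded, and they converge to $v-y$ in $L^r$ and almost everywhere.

By the Ascoli theorem and dominated convergence, as in Step 3, a further subsequence of $x_q$ converges in $AC$ to some $x$, and $(x,v-y)$ solves (2). But $v-y\in U_d$ and $|v-y|_r>M$, which contradicts (i). ∎
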